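# Undertow: Tight Privacy Bounds for Payment Channel Networks with Correlated Noise and Split Payments

Claude

*Autonomous unpublished manuscript*

## Abstract

Twilight protects the users of a payment channel network from balance probing by adding independent noise to every channel. If the payer chooses among $r$ channel-disjoint routes of $l$ channels, the leading term of its privacy loss is proportional to $\sqrt{l/r}$. We present Undertow, a variant in which payments are split over several routes and relays derive correlated noise from a shared secret seed. Every channel keeps the noise distribution it has in Twilight. For any set of pairs on $n$ relays, each joined by $r$ such routes, a single noise distribution reduces the factor $\sqrt{l/r}$ to

$$O\!\left(\frac1r\,\min\Big\{\sqrt l,\ \sqrt{\ln n\cdot\ln(2+l/\ln n)},\ \ln n\Big\}\right).$$

This order is optimal in the worst case for all $r\ge1$ and $l,n\ge2$. Moreover, on every network, Undertow's noise level is within a constant factor of the best possible under any routing and any noise distribution. This last statement concerns Gaussian differential privacy with parameter at most 1, long-lived channels, and attackers who can read the noisy balances.

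## 1 Introduction

A payment channel network (PCN) keeps payments off the blockchain, but it does not keep them secret. A client can measure a channel's liquidity by asking it to forward payments, and can follow other users' payments by watching these measurements change [17].

Dotan, Tochner, Zohar, and Gilad [8] answered this attack with Twilight, a PCN whose relays perturb their liquidity before deciding on a request. Their main theorem gives a differential privacy guarantee governed by $\sqrt{l/r}$, where $r$ is the number of disjoint routes between payer and payee and $l$ is their length. Relays must lock extra coins in proportion to the noise, so this factor sets the price of privacy.

Later work sharpened both ingredients of Twilight: counting under continual observation [2, 15, 16] and amplification by a random choice [11, 23]. The first line of work concerns the dependence on time. The second cannot improve $\sqrt{l/r}$ either, since that factor is already exact for Twilight's mechanism (§2).

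We present Undertow, which passes this barrier by changing the mechanism in two ways. Payments are split over several routes, and the noise on different channels is correlated. For one pair of relays the benefit is easy to see. Spread the payment evenly over the $r$ routes and put the same noise on all their channels, and the factor becomes $1/r$. The difficulty is that a network has only one noise distribution. It must hide the payments of all pairs, whose routes overlap in arbitrary ways. We determine exactly, up to a constant, what this costs in the worst case.

Our contributions are as follows.

- A privacy guarantee that replaces $\sqrt{l/r}$ by $O(\min\{\sqrt l,\ln n\}/r)$, with a further gain in between, and never exceeds $\sqrt{l/r}$ (Theorem 3). Here $n$ is the number of relays at which protected payments start or end.
- One noise distribution that gives each pair a guarantee in terms of its own $r$ and $l$, at the cost of a factor $O(\ln 2r)$ (Corollary 4).
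- A lower bound, on every network, against all routings and all noise distributions, for attackers who read noisy balances (Theorem 6).
- Networks on which the bound of Theorem 3 is attained up to a constant (Theorem 7).

The changes have a price. A split payment may touch many channels, and privacy depends on a seed common to all relays. Our results are analytical, and we have not implemented the design.

## 2 A Primer on Twilight

**Channels and flows.** The relays and inter-relay channels form a connected multigraph $(V,E)$. Orient each channel $e=(u,v)$ arbitrarily and let $b_e=\mathbf 1_u-\mathbf 1_v$. For $X\in\mathbb R^E$, write $\operatorname{div}X=\sum_eX(e)b_e$. A *unit flow* for a pair $d=(u,v)$ of distinct relays is a vector whose divergence is $b_d=\mathbf 1_u-\mathbf 1_v$. It describes a one-coin payment split over routes, possibly with some rebalancing cycles. We ignore fees.

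For $r,l\ge1$, a pair is *$(r,l)$-connected* if it has a unit flow $f$ with $\|f\|_\infty\le1/r$ and $\|f\|_1\le l$. The average of $r$ channel-disjoint routes of at most $l$ channels is such a flow. Twilight's hypothesis therefore implies ours.

**The noise tree.** Time consists of $T=2^h$ slots, which are the leaves of a binary tree [4, 9]. For $0\le t<T$, the interval $[0,t-1]$ is the disjoint union of a set $\mathcal N_t$ of at most $h$ non-root nodes. Each slot has $h$ non-root ancestors, counting itself. Twilight draws $\mathrm{Gauss}(\mu,\sigma^2)$ noise for every node and channel. At time $t$ it withholds the noise of the nodes in $\mathcal N_t$, padded to $h$ terms with fresh noise. Twilight also allows trees of higher arity; we compare the two designs on the binary tree.

**Twilight's guarantee.** Let $\Phi$ be the standard normal CDF. For an $m$-coin payment and any $c>0$, Theorem 3 of [8] states

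$$\varepsilon=\ln\big(1+c\rho_0+r\rho_0^2/2\big),\qquad \delta=2\Phi(-c),\qquad \rho_0=\frac{m\sqrt h}{\sigma}\sqrt{\frac lr}.$$

In the intended regime $\sigma\gg m$, this is $\varepsilon\approx c\rho_0$.

Better accounting cannot reduce $\rho_0$. Consider an attacker who knows all other traffic and sees the noisy value of each node, as in the analysis of [8]. He adds up the values of the payment's $h$ ancestors over all $rl$ channels. This sum is Gaussian with variance $rlh\sigma^2$. The payment shifts its mean by $mlh$ whichever route it takes, and that is $\rho_0$ standard deviations.

## 3 Overview

Undertow protects a nonempty set $\mathcal D$ of pairs of relays. For example, $\mathcal D$ may contain all pairs of relays that serve users. We write $n$ for the number of relays occurring in $\mathcal D$.

### 3.1 Threat model

As in Twilight, the attacker operates clients, and relays process payments inside trusted execution environments (TEEs). Colluding relays, timing, and closing balances are out of scope.

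Each slot holds at most one request in the network. We let the attacker see the noisy balance of *every channel in every slot*, which determines the answers to all his probes. Requests other than Alice's may use any routes and amounts. These requests, and decisions to abort them, may depend on the noisy balances seen so far and on randomness independent of the noise.

We add one trust assumption. All TEEs hold the same seed, so breaking one of them reveals the noise of the whole network. Like [8], we treat noise derived from a seed as truly random.

### 3.2 Goals

**Integrity.** A channel should be no more likely to overspend than it is in Twilight.

**Privacy.** Fix a slot $t^*$ and compare two scenarios. In one, Alice requests at $t^*$ a payment of at most $m$ coins for a pair in $\mathcal D$. In the other, that slot is empty. The payment is *$(\varepsilon,\delta)$-differentially private* if each event in the attacker's view has probabilities $P_0,P_1$ satisfying $P_0\le e^\varepsilon P_1+\delta$ and $P_1\le e^\varepsilon P_0+\delta$.

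The payment is *$\rho$-GDP* (Gaussian differentially private [7]) if it satisfies every $(\varepsilon,\delta)$ guarantee that the pair $\mathrm{Gauss}(0,1)$, $\mathrm{Gauss}(\rho,1)$ satisfies. This includes

$$\varepsilon=c\rho+\rho^2/2,\qquad\delta=\Phi(-c)\qquad\text{for every }c>0.\tag{1}$$

It also bounds the total variation distance between the two views by $\rho/\sqrt{2\pi}$.

## 4 Correlated Noisy Payment Processing

### 4.1 Response mechanism

Relays agree on a public *plan*. It consists of a positive semidefinite matrix $\Sigma\in\mathbb R^{E\times E}$ with unit diagonal, and a unit flow $\varphi_d$ for each $d\in\mathcal D$. A protected payment of $m'$ coins is the request $m'\varphi_d$.

Each tree node $i$ has an independent noise vector $n_i\sim\mathrm{Gauss}(0,\sigma^2\Sigma)$, which any TEE can recompute from the seed. Let $Z_t$ be $\sum_{i\in\mathcal N_t}n_i$, padded to $h$ terms with fresh independent copies. Let $X_t$ be the sum of the requests carried before slot $t$. The *noisy balance* is $Y_t=X_t+Z_t$.

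Let $C_e^+$ and $C_e^-$ be the initial liquidities of channel $e$ in its two directions. The channel accepts a request $A\in\mathbb R^E$ if

$$\begin{aligned}A(e)&\le C_e^+-Y_t(e)-h\mu&&\text{when }A(e)>0,\\-A(e)&\le C_e^-+Y_t(e)-h\mu&&\text{when }A(e)<0.\end{aligned}\tag{2}$$

The request is carried if all channels that it uses accept it and its sender does not abort. The test is local: a channel needs only its own balance and its own coordinate of the noise.

### 4.2 Choosing the plan

The *sensitivity* $\kappa_d$ of a pair is the least $\kappa\ge0$ with $\varphi_d\varphi_d^\top\preceq\kappa^2\Sigma$. Thus $\kappa_d^2=\varphi_d^\top\Sigma^+\varphi_d$ if $\varphi_d$ lies in the range of $\Sigma$, and $\kappa_d=\infty$ otherwise. Define

$$\Gamma(\mathcal D)=\min_{\text{plans}}\ \max_{d\in\mathcal D}\kappa_d .$$

The condition $\kappa_d\le\kappa$ says that $\begin{pmatrix}\Sigma&\varphi_d\\\varphi_d^\top&\kappa^2\end{pmatrix}\succeq0$. An optimal plan therefore solves a semidefinite program of polynomial size, which depends only on the topology and on $\mathcal D$.

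## 5 Analysis

### 5.1 Integrity

Correlation does not affect the per-channel bounds of [8, Theorems 1 and 4].

**Theorem 1.** *Fix a slot, a channel, and a direction. The channel accepts an amount above its liquidity with probability at most $\Phi(-\mu\sqrt h/\sigma)$. It rejects an amount at least $\omega$ below its liquidity with probability at most $\Phi\big((h\mu-\omega)/(\sigma\sqrt h)\big)$.*

*Proof.* Test (2) withholds $h\mu\pm Z_t(e)$ coins. This quantity has distribution $\mathrm{Gauss}(h\mu,h\sigma^2)$ because $\Sigma_{ee}=1$. The first event requires it to be negative, and the second requires it to exceed $\omega$. □

For a whole payment, take a union bound over the channels that it uses. At fixed error probabilities per channel, the extra locked coins $\omega$ are proportional to $\sigma$.

### 5.2 Privacy

We first express privacy through the sensitivity. We then bound the sensitivity through the connectivity of the network, which is the main work.

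**Theorem 2.** *Under any plan, a payment of at most $m$ coins for a pair $d$ with $\kappa_d<\infty$ is $\rho$-GDP, where $\rho=m\kappa_d\sqrt h/\sigma$.*

*Proof.* Fix the padding noise and all outside randomness. For each non-root node $i$, let $\tau_i$ be the sum of the requests carried in its slots. Reveal $W_i=\tau_i+n_i$ to the attacker, in the order in which the nodes end.

The vector $Y_t$ is a function of the values $W_i$ of nodes that end before $t$. Hence so is the request carried in any slot $t\ne t^*$, and this function is the same in both scenarios. The same holds for the bit $\chi$ indicating whether Alice's request $m'\varphi_d$ would pass the test at $t^*$.

Condition on the values of all nodes that end before $t^*$. They have the same law in both scenarios, and they determine $\chi$. Given the earlier values, each later $W_i$ is Gaussian with covariance $\sigma^2\Sigma$. Its mean without Alice, $\tau_i^0$, is determined by those values. With Alice, the mean is shifted by $\chi m'\varphi_d$ at the $h$ ancestors of $t^*$ and is unchanged elsewhere.

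If $\chi=0$, the conditional laws coincide. If $\chi=1$, their log-likelihood ratio is

$$\sum_{i\text{ ancestor of }t^*}\left(\frac{m'\varphi_d^\top\Sigma^+(W_i-\tau_i^0)}{\sigma^2}-\frac{m'^2\kappa_d^2}{2\sigma^2}\right).$$

Put $\rho'=m'\kappa_d\sqrt h/\sigma\le\rho$. The ratio has law $\mathrm{Gauss}(-\rho'^2/2,\rho'^2)$ without Alice and $\mathrm{Gauss}(\rho'^2/2,\rho'^2)$ with her. These are also its laws for the pair $\mathrm{Gauss}(0,1)$, $\mathrm{Gauss}(\rho',1)$, so the same $(\varepsilon,\delta)$ inequalities hold. They survive averaging over the conditioning and passing to the attacker's view. □

#### 5.2.1 Payment privacy quantification

Define

$$\Psi(l,n)=\min\Big\{\sqrt l,\ \sqrt{\ln n\cdot\ln(2+l/\ln n)},\ \ln n\Big\}.$$

**Theorem 3.** *Suppose every pair in $\mathcal D$ is $(r,l)$-connected. Under an optimal plan, a payment of at most $m$ coins for any pair in $\mathcal D$ is $\rho$-GDP, and hence satisfies (1), where*

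$$\rho=\frac{m\sqrt{\log_2T}}{\sigma}\,\Gamma(\mathcal D),\qquad \Gamma(\mathcal D)\le\min\left\{\sqrt{\frac lr},\ C\,\frac{\Psi(l,n)}r\right\}$$

*and $C$ is an absolute constant. If some relay is $(r,l)$-connected to every other relay occurring in $\mathcal D$, then also $\Gamma(\mathcal D)\le3.31\sqrt l/r$.*

*Proof.* Given in Appendix B. □

At a fixed privacy level, the noise thus falls by a factor of order at least $\sqrt{lr}/\Psi(l,n)$. This is at least $\sqrt r$, however large the network is. On a chain of $l+1$ relays with $r$ parallel channels per link, it is of order $\sqrt{lr}/\ln l$.

Our proof gives $C=1400$, which we have not optimized. The explicit bound $3.31\sqrt l/r$ applies whenever $\mathcal D$ consists of all pairs in a set of relays. It improves on $\sqrt{l/r}$ for $r\ge11$.

#### 5.2.2 Pairs with different connectivity

Relays need not fix $r$ and $l$ in advance.

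**Corollary 4.** *Every network has one plan for all pairs in which, for all $r,l\ge1$, each $(r,l)$-connected pair has sensitivity*

$$O\left(\min\left\{\sqrt{\frac lr},\ \frac{\ln(2r)}{r}\min\{\sqrt l,\ln|V|\}\right\}\right).$$

*Proof.* Given in Appendix B.4. □

#### 5.2.3 Letting the network choose routes

The flows $\varphi_d$ may be long. They need not be used at all if requests are admitted by the network as a whole, and clients see only the admission decisions. The reason is that feasibility depends only on the relays' net positions [21].

Let $\mathcal P(y)$ be the set of vectors $\operatorname{div}X$ with $-C_e^--y\le X(e)\le C_e^++y$ for all $e$. Given $\beta\in(0,1)$, lock $\omega=2\sigma\sqrt{2h\ln(2|E|T/\beta)}$ extra coins in each direction of every channel. Admit an $m'$-coin payment for a pair $d$ if $\operatorname{div}Y_t+m'b_d\in\mathcal P(\omega/2)$.

**Proposition 5.** *Let admitted payments update the net positions unless they are aborted. Then the admission decisions satisfy the guarantee of Theorem 2. Except with probability $\beta$, both of the following hold throughout, whatever feasible routes are used:*

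- *Every admitted payment can be carried from the current balances.*
- *Every payment that would leave the net positions in $\mathcal P(0)$ is admitted.*

*Proof.* The vector $\operatorname{div}Y_t$ does not depend on the routes. For privacy we may therefore pretend that protected payments use $\varphi_d$. The proof of Theorem 2 applies to any test that is a function of $Y_t$ and the request.

By a union bound, $\|Z_t\|_\infty\le\omega/2$ for all $t$ except with probability $\beta$. On this event, adding or subtracting $\operatorname{div}Z_t$ maps $\mathcal P(y)$ into $\mathcal P(y+\omega/2)$. The case $y=0$ gives the second claim. The case $y=\omega/2$ shows that, after an admitted payment, the net positions equal $\operatorname{div}X'$ for some feasible balances $X'$. The flow $X'-X_t$ carries the payment. □

In this variant, a payment may take a single short route whenever one has enough liquidity.

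## 6 The Cost of Privacy

Could adaptive routing or non-Gaussian noise do better? To answer this, we allow a much larger class of designs.

A *reporting scheme* receives a schedule in which each slot is empty or holds an $m$-coin payment for a pair in $\mathcal D$. Channels are large enough to carry every payment. The scheme may choose the balances $X_t$ by any randomized, history-dependent rule, provided $\operatorname{div}X_t$ is the sum of $mb_d$ over the payments before $t$. It shows the attacker a vector $Y_t$ in each slot. It has *noise level* $\nu$ if $\mathbb E\,(Y_t(e)-X_t(e))^2\le\nu^2$ for all schedules, slots, and channels.

**Theorem 6.** *Suppose that removing one payment from a schedule changes the law of $(Y_t)_t$ by at most $\eta\le1/2$ in total variation. If $J=\lfloor2\eta T/(|\mathcal D|+1)\rfloor\ge1$, then*

$$\nu\ \ge\ \frac{m\,\Gamma(\mathcal D)\ln J}{36\,\eta}.$$

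*Proof.* Given in Appendix C.1. □

Undertow is $\rho$-GDP at noise level $\sigma\sqrt h=m\Gamma(\mathcal D)\log_2T/\rho$. Apply Theorem 6 with $\eta=\rho/2$. For $\rho\le1$ and $T\ge((|\mathcal D|+1)/\rho)^2$, the least noise level of any $\rho$-GDP reporting scheme is therefore

$$\Theta\big(m\,\Gamma(\mathcal D)\log T/\rho\big),$$

with absolute constants, on every network.

An $(\varepsilon,\delta)$ guarantee implies $\eta\le\varepsilon+\delta$. So for $0<\delta\le\varepsilon\le1/4$ and $T\ge((|\mathcal D|+1)/\varepsilon)^2$, Undertow is optimal within a factor $O(\sqrt{\ln(1/\delta)})$.

The next theorem shows that each of the three regimes of $\Psi$ is necessary.

**Theorem 7.** *For all integers $r\ge1$ and $l,n\ge2$, there is a network with parallel channels and at most $n$ relays with the following properties. Every pair has $r$ channel-disjoint routes of at most $l$ channels, and the set $\mathcal D$ of all pairs satisfies $\Gamma(\mathcal D)\ge\Psi(l,n)/(3\pi r)$.*

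*Proof.* Given in Appendix C.2. □

## 7 Related Work

Twilight [8] is the closest work, and we reuse its noise tree, liquidity test, and privacy goal. Tang et al. [25] prove limits on the privacy of advertising noisy balances. Van Dam and Kadir [5] also use differential privacy to hide Lightning payments.

The binary tree mechanism is due to [4, 9], and privacy of Gaussian matrix mechanisms under adaptive inputs to [6]. Its dependence on time has been refined and matched by lower bounds [2, 15, 16]. In particular, the $\log T$ factor in Theorem 6 is known for a single counter. Random allocation [11, 23] analyzes the kind of random choice that Twilight's payer makes.

For a fixed routing, our mechanism is a matrix mechanism [19], and the best correlation is given by the $\gamma_2$ factorization norm of the routing matrix. The near-optimality of such mechanisms for fixed linear queries is known [10, 20], as is the trace-norm formula for $\gamma_2$ [18]. Lemma 8 and Theorem 6 extend these ideas to a routing that is itself chosen; the latter uses Assouad's method [26]. Our main new result is the tight bound on the optimized norm in terms of $r$, $l$, and $n$. We know of no earlier bound of order $\sqrt l/r$.

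On trees, polylogarithmic error for private path sums is known [24]. Räcke's hierarchical decompositions [22] suggest a route to bounds of the form $\operatorname{polylog}|V|/r$, which grow with the network and do not benefit from short routes. Goranci et al. [13] use reweighted electrical flows to minimize congestion, and Berkolaiko et al. [3] bound Laplacian eigenvalues through edge connectivity. Our proof uses the Steiner forest theorem of [1, 12], and borrows the idea of sampling demands from rent-or-buy network design [14].

## 8 Conclusion

With split payments and a shared seed, the factor $\sqrt{l/r}$ in Twilight's guarantee becomes $O(\Psi(l,n)/r)$, and this order cannot be improved in the worst case. Three questions remain open. Can the local test (2) achieve this bound using only routes of $O(l)$ channels? Can the shared seed be avoided? How much does the optimal plan gain on deployed networks, where $r$ is usually small?

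## A A Dual Description of Plans

Let $p$ be a strictly positive probability vector on $E$, and let $q$ be a nonnegative vector on $\mathcal D$. Write $P=\operatorname{diag}p$ and $Q=\operatorname{diag}q$. Let $B$ be the matrix with columns $b_d$, and let $L=\sum_eb_eb_e^\top/p_e$ be the Laplacian with resistances $p_e$. Define

$$S(p,q)=\big\|L^{+/2}BQ^{1/2}\big\|_*.$$

Here $L^{+/2}$ is the square root of the pseudoinverse, and $\|\cdot\|_*$ is the sum of the singular values.

Thomson's principle states that

$$\sum_ep_eX(e)^2\ge\|L^{+/2}\operatorname{div}X\|^2\qquad\text{for all }X\in\mathbb R^E.\tag{3}$$

Equality holds for the electrical flow with a given divergence, and that flow is linear in the divergence.

**Lemma 8.** *Let $\psi_d>0$ for $d\in\mathcal D$. A plan with $\kappa_d\le\psi_d$ for all $d$ exists if and only if $S(p,q)^2\le\sum_dq_d\psi_d^2$ for all $p,q$. In particular, $\Gamma(\mathcal D)$ is the supremum of $S(p,q)$ over $p$ and probability vectors $q$.*

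*Proof.* Given such a plan, let $F$ have columns $\varphi_d$. Then $F=\Sigma^{1/2}U$, where column $d$ of $U$ has norm at most $\psi_d$. By (3), $B^\top L^+B\preceq F^\top PF$. Hence

$$S(p,q)\le\|P^{1/2}FQ^{1/2}\|_*\le\|P^{1/2}\Sigma^{1/2}\|_F\,\|UQ^{1/2}\|_F\le\Big(\sum_dq_d\psi_d^2\Big)^{1/2}.$$

For the converse, let $\mathcal C$ be the set of $(\alpha,\beta)\in\mathbb R^E\times\mathbb R^{\mathcal D}$ for which there are a matrix $\Sigma$ and unit flows $\varphi_d$ with

$$\Sigma_{ee}\le\alpha_e,\qquad\begin{pmatrix}\Sigma&\varphi_d\\\varphi_d^\top&\beta_d\end{pmatrix}\succeq0\qquad\text{for all }e,d.$$

This set is nonempty, convex, upward closed, and contained in the nonnegative orthant. It is closed because bounds on $(\alpha,\beta)$ also bound $\Sigma$ and the flows. If it contains $(\mathbf 1,\psi^2)$, then raising the diagonal of $\Sigma$ to 1 gives the required plan.

Otherwise, strict separation gives nonnegative $p,q$ with

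$$\inf_{\mathcal C}\big(\langle p,\alpha\rangle+\langle q,\beta\rangle\big)>\sum_ep_e+\sum_dq_d\psi_d^2.$$

Slightly increasing $p$ and $q$ preserves this inequality. We may thus assume that both are strictly positive, and rescale them so that $\sum_ep_e=1$.

Let $F$ consist of the electrical flows for $p$. Then $\|P^{1/2}FQ^{1/2}\|_*=S(p,q)=:S$. The singular value decomposition gives $P^{1/2}FQ^{1/2}=M_1M_2$ with $\|M_1\|_F^2=\|M_2\|_F^2=S$. Take

$$\Sigma=P^{-1/2}M_1M_1^\top P^{-1/2},\qquad\alpha_e=\Sigma_{ee},\qquad\beta_d=\|M_2\mathbf 1_d\|^2/q_d.$$

The block matrices above are then Gram matrices, so $(\alpha,\beta)\in\mathcal C$. Its value is $2S\le1+S^2\le1+\sum_dq_d\psi_d^2$, a contradiction. □

## B Privacy Analysis

By Lemma 8, our task is to bound $S(p,q)$. We write it as an integral of resistances. We then show that pairs of high resistance are rare, by sampling such pairs and joining them with a cheap forest.

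Fix $p,q$, and for each pair a unit flow $f_d$ with $\|f_d\|_\infty\le1/r$. Set

$$y_e=rL^{+/2}b_e,\qquad z_d=rL^{+/2}b_d,\qquad K=\sum_dq_dz_dz_d^\top,$$

$$a_e=\sum_dq_d|f_d(e)|,\qquad w_e=256\,rp_e.$$

The definition of $L$ and inequality (3) give

$$\sum_e\frac{y_ey_e^\top}{r^2p_e}\preceq I,\qquad\|z_d\|^2\le r^2\sum_ep_ef_d(e)^2\le1.\tag{4}$$

Let $s_i^2$ be the nonzero eigenvalues of $K$, with $s_i>0$. There are fewer than $n$ of them, and $\sum_is_i=rS(p,q)$. For $\theta,x>0$ define

$$R_\theta(d)=z_d^\top(I+\theta^2K)^{-1}z_d,\qquad D(\theta,x)=\sum_{d:\,R_\theta(d)\ge x}q_d .$$

Since $\sum_dq_dR_\theta(d)=\sum_is_i^2/(1+\theta^2s_i^2)$, integration gives

$$\frac\pi2\,rS(p,q)=\int_0^\infty\!\!\int_0^\infty D(\theta,x)\,dx\,d\theta.\tag{5}$$

We will use two elementary facts, valid for $y,A,A'\ge0$ and $\lambda>0$:

$$y\le\min\{y,\lambda\}+\frac{y^2}{4\lambda},\qquad\int_0^\infty\min\{A,A'/\theta^2\}\,d\theta=2\sqrt{AA'}.\tag{6}$$

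### B.1 Pairs of high resistance are rare

We need the following form of the Steiner forest theorem [1, 12]. Fix nonnegative edge costs $c_e$ and a set of pairs. Suppose $\bar f\ge0$ has total weight at least 1 on every cut that separates one of the pairs. Then some forest connects every pair at cost at most $2\sum_ec_e\bar f(e)$.

**Lemma 9.** *Let $d_1,\dots,d_k$ be pairs in $\mathcal D$, with repetitions allowed. Put $M=\sum_iz_{d_i}z_{d_i}^\top$ and $\bar f(e)=\max_i|f_{d_i}(e)|$, with $\bar f=0$ if $k=0$. For every $x>0$,*

$$\operatorname{tr}\big(M(M+xI)^{-1}\big)\le\frac k4+4\sum_e\bar f(e)\min\{1,w_e/x\}.$$

*Proof.* Let $u_e$ be the orthogonal projection of $y_e$ onto the span of the $z_{d_i}$. By (4),

$$\sum_e\frac{\|u_e\|^2}{r^2p_e}\le k.\tag{7}$$

Put $\tau=\sqrt{x/32}$ and $c_e=\min\{1,\|u_e\|/\tau\}$. Each $f_{d_i}$ is a unit flow, so $\bar f$ satisfies the cut condition. Let $H$ be a forest connecting all $k$ pairs, with $c(H)\le2\sum_ec_e\bar f(e)$.

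Walk around each tree of $H$, traversing every edge twice, and concatenate these walks. Record $u_e$ or $-u_e$ at each step, according to its direction, and consider the partial sums of the recorded vectors. By telescoping, each $z_{d_i}$ is a difference of two partial sums.

Mark the initial sum, which is zero. Then mark a partial sum whenever the cost accumulated since the last mark reaches 1. The marked sums span a subspace $W$ of dimension at most $2c(H)$.

An unmarked sum is reached from the last mark by steps of total cost below 1. Each of these steps has $\|u_e\|=\tau c_e$, so the sum lies within $\tau$ of $W$. Thus every $z_{d_i}$ lies within $2\tau$ of $W$.

The matrix $M(M+xI)^{-1}$ is bounded above by both $I$ and $M/x$. Use the first bound on $W$ and the second on $W^\perp$:

$$\operatorname{tr}\big(M(M+xI)^{-1}\big)\le2c(H)+\frac{4\tau^2k}{x}\le4\sum_ec_e\bar f(e)+\frac k8 .$$

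Finally, apply (6) with $y=\|u_e\|/\tau$ and $\lambda=w_e/x$ to get

$$c_e\le\min\{1,w_e/x\}+\frac{\|u_e\|^2}{32\,rp_e}.$$

By $\bar f\le1/r$ and (7), the last term contributes at most $k/8$ to $4\sum_ec_e\bar f(e)$. □

**Lemma 10.** *For all $\theta,x>0$,*

$$D(\theta,x)\le16\sum_e\min\Big\{a_e,\frac1{r\theta^2x}\Big\}\min\Big\{1,\frac{w_e}x\Big\}.$$

*Proof.* For each $d$ with $R_\theta(d)\ge x$, independently take a Poisson number of copies of $d$, with mean $\lambda_d=\theta^2xq_d$. Define $k,M,\bar f$ for this sample as in Lemma 9. Then

$$\mathbb Ek=\theta^2xD(\theta,x),\qquad\mathbb EM\preceq\theta^2xK,\qquad\mathbb E\bar f(e)\le\min\{1/r,\ \theta^2xa_e\}.$$

A Poisson variable $N$ of mean $\lambda$ satisfies $\mathbb E[Ng(N)]=\lambda\,\mathbb Eg(N+1)$. Also, $A\mapsto z^\top A^{-1}z$ is convex and decreasing on positive definite matrices. Summing over the eligible pairs,

$$\begin{aligned}\mathbb E\operatorname{tr}\big(M(M+xI)^{-1}\big)&=\sum_d\lambda_d\,\mathbb E\,z_d^\top(M+z_dz_d^\top+xI)^{-1}z_d\\&\ge\sum_d\lambda_d\,z_d^\top\big(x(I+\theta^2K)+z_dz_d^\top\big)^{-1}z_d\\&=\sum_d\lambda_d\frac{R_\theta(d)}{x+R_\theta(d)}\ \ge\ \frac{\mathbb Ek}2 .\end{aligned}$$

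The last equality is the Sherman–Morrison formula. Comparing with the expectation of Lemma 9 gives $\mathbb Ek\le16\sum_e\mathbb E\bar f(e)\min\{1,w_e/x\}$. Divide by $\theta^2x$. □

### B.2 Proof of Theorem 3: arbitrary sets of pairs

The formula for $\rho$ is Theorem 2. Choose the flows with $\|f_d\|_1\le l$. The plan with $\Sigma=I$ and $\varphi_d=f_d$ has $\kappa_d^2\le\|f_d\|_\infty\|f_d\|_1\le l/r$. It remains to bound $S(p,q)$ by each of the three terms of $\Psi$.

**The first term.** Integrate Lemma 10 over $\theta$ using (6). Then use $\int_0^\infty\min\{1,w/x\}x^{-1/2}dx=4\sqrt w$. By (5) and Cauchy–Schwarz,

$$\frac\pi2\,rS(p,q)\le128\sum_e\sqrt{a_ew_e/r}=2048\sum_e\sqrt{a_ep_e}\le2048\Big(\sum_dq_d\|f_d\|_1\Big)^{1/2}.\tag{8}$$

This holds for every $q\ge0$. For a probability vector $q$, the right side is at most $2048\sqrt l$.

**The other two terms.** Let $q$ be a probability vector. Then $D\le1$, and (4) gives $D(\theta,x)=0$ for $x>1$.

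Since $\sum_dq_dR_\theta(d)\le n/\theta^2$, the range $x\le1/n$ contributes at most $\int_0^\infty\min\{1/n,n/\theta^2\}\,d\theta=2$ to (5).

For the range $1/n\le x\le1$, fix $s\ge1$. Call an edge *short at $x$* if $sw_e<x$. The terms of Lemma 10 that come from short edges contribute at most

$$16\sum_e2\sqrt{a_e/r}\int_{sw_e}^\infty w_ex^{-3/2}\,dx=1024\sum_e\sqrt{a_ep_e/s}\le1024\sqrt{l/s}.$$

The remaining terms sum to at most $16\Lambda(x)/(\theta x)^2$, where

$$\Lambda(x)=\frac1r\sum_{e:\,sw_e\ge x}\min\{x,w_e\},\qquad\int_0^\infty\Lambda(x)\frac{dx}x=256(1+\ln s).$$

Because $D\le1$, we may truncate their sum at 1. By (6) and Cauchy–Schwarz, they contribute at most

$$8\int_{1/n}^1\sqrt{\Lambda(x)}\,\frac{dx}x\le128\sqrt{\ln n\,(1+\ln s)}.$$

Altogether,

$$\frac\pi2\,rS(p,q)\le2+1024\sqrt{l/s}+128\sqrt{\ln n\,(1+\ln s)}.$$

Taking $s=2+l/\ln n$ gives the second term of $\Psi$.

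Alternatively, treat no edge as short. Then $\Lambda(x)\le\sum_ew_e/r=256$, and the same calculation gives

$$\frac\pi2\,rS(p,q)\le2+128\ln n.\tag{9}$$

This is the third term. Lemma 8 now yields $\Gamma(\mathcal D)\le C\Psi(l,n)/r$.

### B.3 Proof of Theorem 3: the explicit constant

Let $o$ be the relay in the last sentence of the theorem. We bound $\Gamma$ for the pairs $(v,o)$, indexing them by $v$. The flows $\varphi_u-\varphi_v$ then serve all pairs in $\mathcal D$. By the triangle inequality, this at most doubles the sensitivity.

Let $q$ be a probability vector on these pairs, extended by zero to $V\setminus\{o\}$. Let $\tilde L$ be $L/r^2$ with the row and column of $o$ removed. The numbers $s_i^2$ are the nonzero eigenvalues of $\tilde L^{-1/2}Q\tilde L^{-1/2}$.

The matrix $\tilde L+\theta^2Q$ is positive definite with nonpositive off-diagonal entries. Its inverse is therefore symmetric and entrywise nonnegative. Let $\xi_v$ be column $v$ of the inverse, extended by $\xi_v(o)=0$.

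We have $(\tilde L+\theta^2Q)\mathbf 1\ge\theta^2q$ entrywise. Multiplying by the inverse shows that $\sum_vq_v\xi_v(u)\le\theta^{-2}$ for every relay $u$. Consequently,

$$\sum_vq_v|b_e^\top\xi_v|\le2/\theta^2\qquad\text{for every channel }e.\tag{10}$$

Put $\mathcal E_v=\sum_e(b_e^\top\xi_v)^2/(r^2p_e)$. Diagonalizing gives

$$\sum_vq_v\xi_v(v)=\sum_i\frac{s_i^2}{1+\theta^2s_i^2},\qquad\sum_vq_v\mathcal E_v=\sum_i\frac{s_i^2}{(1+\theta^2s_i^2)^2}.$$

Their integrals over $\theta>0$ are $\frac\pi2rS$ and $\frac\pi4rS$, where $S=S(p,q)$.

Since $f_v$ is a unit flow from $v$ to $o$, we have $\xi_v(v)=\sum_ef_v(e)\,b_e^\top\xi_v$. Apply (6) with $\lambda=3rp_e/8$, and use $|f_v(e)|\le1/r$:

$$\xi_v(v)\le\frac23\mathcal E_v+\sum_e|f_v(e)|\min\Big\{|b_e^\top\xi_v|,\ \frac{3rp_e}8\Big\}.$$

Average over $v$. By (10), the term for channel $e$ becomes at most $\min\{2/(r\theta^2),\,3rp_ea_e/8\}$. Integrating over $\theta$ gives

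$$\frac\pi2rS\le\frac\pi6rS+\sum_e\sqrt{3p_ea_e}\le\frac\pi6rS+\sqrt{3l}.$$

Hence $S\le(3\sqrt3/\pi)\sqrt l/r$. Lemma 8 and the factor 2 give $\Gamma(\mathcal D)\le(6\sqrt3/\pi)\sqrt l/r<3.31\sqrt l/r$. □

### B.4 Proof of Corollary 4

For $j\ge0$, let $\mathcal D_j$ be the set of pairs that have a unit flow with $\|f\|_\infty\le2^{-j}$. Let $l_{j,d}$ be the least $\ell_1$ norm of such a flow for $d$. Only finitely many $\mathcal D_j$ are nonempty, and we consider only those.

By (8) and Lemma 8, some plan for $\mathcal D_j$, with matrix $\Sigma_j$, has $\kappa_d=O(\sqrt{l_{j,d}}/2^j)$ for all its pairs. By (9), another plan, with matrix $\Sigma_j'$, has $\kappa_d=O(\ln|V|/2^j)$. Take

$$\Sigma=\frac I3+\sum_j\frac{\Sigma_j+\Sigma_j'}{3(j+1)(j+2)},$$

and raise its diagonal to 1. Give each pair its unit flow of least sensitivity under $\Sigma$.

For an $(r,l)$-connected pair, the first summand gives $\kappa_d\le\sqrt{3l/r}$. With $j=\lfloor\log_2r\rfloor$, the pair lies in $\mathcal D_j$ and has $l_{j,d}\le l$. The summand with index $j$ gives the other two bounds, losing a factor $\sqrt{3(j+1)(j+2)}=O(\ln2r)$. □

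## C Cost Analysis

For $s\ge2$, let $H_s$ be the matrix with entries $\mathbf 1[j\ge i]$, for $1\le i\le s-1$ and $0\le j\le s-1$. Let $\Pi=I-\mathbf 1\mathbf 1^\top/s$.

The matrix $H_s\Pi$ is the pseudoinverse of the incidence matrix of a path on $s$ vertices. The singular values of that incidence matrix are $2\sin(\pi j/2s)\le\pi j/s$, for $1\le j<s$. Hence

$$\|H_s\|_*\ge\|H_s\Pi\|_*\ge\frac{s\ln s}\pi.\tag{11}$$

### C.1 Proof of Theorem 6

The case $J=1$ is trivial, so let $J\ge2$. Fix $p$ and a probability vector $q$, and put $k=\lfloor1/(2\eta)\rfloor\ge1/(4\eta)$.

Form $J$ consecutive blocks of $k|\mathcal D|+1$ slots; they fit within $T$ slots. In each block, reserve $k$ slots for each pair and leave the last slot $t_j$ empty. Draw independent uniform bits $\zeta_{j,d}$. Fill the slots of pair $d$ in block $j$ with payments exactly when $\zeta_{j,d}=1$.

Let $G$ be the $J\times J$ lower triangular all-ones matrix, and define

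$$A=J^{-1/2}\,G\otimes L^{+/2}B,\qquad U=J^{-1/2}\big(L^{+/2}\operatorname{div}Y_{t_j}\big)_{j\le J}.$$

Whatever the routing, replacing $Y$ by $X$ in $U$ yields $kmA\zeta$. So (3) gives

$$\mathbb E\|U-kmA\zeta\|^2\le\nu^2.\tag{12}$$

Let $Q'=(I/J)\otimes Q$, which is diagonal with trace 1. Up to reordering, $H_J$ is a submatrix of $G$. By (11),

$$\|AQ'^{1/2}\|_*=\frac{\|G\|_*}J\,S(p,q)\ge\frac{\ln J}\pi\,S(p,q).$$

Let $A_i$ be the columns of $A$. By duality of the trace norm, there is a matrix of operator norm at most 1, with columns $o_i$, such that $\|AQ'^{1/2}\|_*=\sum_i\sqrt{Q'_{ii}}\,\gamma_i$, where $\gamma_i=\langle o_i,A_i\rangle$. Cauchy–Schwarz gives $\sum_i\gamma_i^2\ge\|AQ'^{1/2}\|_*^2$.

Fix $i$ and all bits other than $\zeta_i$. The two possible schedules differ in $k$ payments, so the two laws of $U$ are within $k\eta\le1/2$ in total variation. The two values of $\langle o_i,kmA\zeta\rangle$ differ by $\Delta=km\gamma_i$.

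The two laws have a common part of mass at least $1/2$. On it we use $y^2+(y-\Delta)^2\ge\Delta^2/2$. Averaging over $\zeta_i$ gives

$$\mathbb E\langle o_i,U-kmA\zeta\rangle^2\ge(km\gamma_i)^2/8.$$

Sum over $i$, using $\sum_io_io_i^\top\preceq I$ and (12). We obtain

$$\nu\ge\frac{km\,S(p,q)\ln J}{\pi\sqrt8}\ge\frac{m\,S(p,q)\ln J}{36\,\eta}.$$

Take the supremum over $p,q$ and apply Lemma 8. □

### C.2 Proof of Theorem 7

**The network.** Given $k\ge1$ and $s\ge2$, let the relays be the words in $\{0,\dots,s-1\}^k$. The root is $0^k$. The parent of any other word is obtained by decreasing its last nonzero digit by one. If that digit is in position $j$, we say the link has *level* $j$.

Each link consists of $r$ parallel channels. There are $s^k$ relays, and any two have $r$ channel-disjoint routes of at most $2k(s-1)$ channels.

**The weights.** Level $j$ has $s^{j-1}(s-1)$ links. Give each level total weight $1/k$ in $p$, spread evenly over its channels. A link of level $j$ then has resistance at least $1/(kr^2s^j)$. Let $q$ be uniform on the pairs $(v,\text{root})$, so that each has weight at least $s^{-k}$.

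The electrical flow from $v$ follows its tree path to the root. This path uses the level-$j$ link with prefix $\alpha$ and digit $i$ exactly when $v$ starts with $\alpha$ and $v_j\ge i$.

Shrinking rows or columns cannot increase the trace norm. So $S(p,q)\ge\|A\|_*$, where $A$ has row blocks

$$A_j=(kr^2s^{j}s^k)^{-1/2}\ I_{s^{j-1}}\otimes H_s\otimes\mathbf 1_{s^{k-j}}^\top,\qquad j=1,\dots,k.$$

Here the root contributes a zero column.

The projections $\Pi_j=I_{s^{j-1}}\otimes\Pi\otimes(I-\Pi)^{\otimes(k-j)}$ are mutually orthogonal. The trace norm of a block matrix is at least the sum of the trace norms of its diagonal blocks. By Lemma 8 and (11),

$$\Gamma(\mathcal D)\ge\sum_{j=1}^k\|A_j\Pi_j\|_*=k\cdot\frac{\|H_s\Pi\|_*}{rs\sqrt k}\ge\frac{\sqrt k\,\ln s}{\pi r}.$$

**The parameters.** It remains to choose $k,s$ with $s^k\le n$, $2k(s-1)\le l$, and $k\ln^2s\ge\Psi(l,n)^2/9$.

If $l<2\log_2n$, take $s=2$ and $k=\lfloor l/2\rfloor\ge l/3$. Both constraints hold, and $k\ln^2s\ge l/9$.

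Otherwise, take

$$s=\min\Big\{n,\ \Big\lfloor\frac l{2\log_2n}\Big\rfloor+1\Big\},\qquad k=\Big\lfloor\frac{\ln n}{\ln s}\Big\rfloor.$$

Then $s\ge2$ and $1\le k\le\log_2n$, so both constraints hold. Also $k\ln^2s\ge\frac12\ln n\ln s$. If $s=n$, this is $\frac12\ln^2n$. If $s<n$, then $2+l/\ln n\le4s\le s^3$, so it is at least $\frac16\ln n\cdot\ln(2+l/\ln n)$. In both cases $k\ln^2s\ge\Psi(l,n)^2/6$. □
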